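# Õ(d) Samples Are Enough: The Optimal Iteration Complexity of Quasi-Newton Methods with Sampling for Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton methods with sampling replace the Hessian by a batch of $m$ gradients or Hessian-vector products per iteration. Kamzolov, Ziu, Agafonov and Takáč obtained the rate $O(k^{-3})$ for such a method, provided its Hessian approximation can be made as accurate as needed, and left lower bounds as an open problem. We determine the iteration complexity of this class in high dimension. For convex functions on $\mathbb R^d$ with $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian, it is
$$\widetilde\Theta\Big(\min\Big\{\big(\tfrac{L_1R^2}{\varepsilon}\big)^{1/2};\ \tfrac dm+\big(\tfrac{L_2R^3}{\varepsilon}\big)^{2/7}\Big\}\Big)$$
for every $1\le m\le d$, whenever $d\ge(L_2R^3/\varepsilon)^3$. In this regime, a gradient-only method attains the optimal second-order rate $\widetilde O(k^{-7/2})$ with $\widetilde O(d)$ gradients over the *whole run*. The lower bound holds for all randomized methods. The upper bound rests on a concentration inequality for the Hessian of a convex function.

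## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x)$$
under the following assumptions.

**Assumption 1.1.** The function $f\in C^2$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$.

**Assumption 1.2.** For all $x,y$, we have $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|$.

**Assumption 1.3.** For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|\le L_1\|x-y\|$.

Our method does not need Assumption 1.3. An $\varepsilon$-solution is a point with $f(x)-f^*\le\varepsilon$. We write $Q=L_2R^3/\varepsilon$, and a tilde hides powers of $\log(d+Q)$.

### 1.1 Quasi-Newton methods with sampling

Quasi-Newton (QN) methods with sampling [3] draw new curvature pairs at each iteration. These are either Hessian-vector products or gradient differences at random points near the iterate. The samples of one iteration are evaluated simultaneously.

We formalize this as follows. In one **iteration**, an **$m$-sample method** chooses up to $m$ pairs $(x,s)$ and then receives $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)s$ for each of them. Its choices and its output may depend arbitrarily on earlier answers and on random bits.

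Kamzolov et al. [1] combined sampling with accelerated cubic regularization. Their method needs $O(Q^{1/3})$ iterations if the Hessian error can be reduced at will, but the number of samples this requires is not bounded. They also point out that first-order lower bounds may fail for such methods, and ask for bounds that do apply. We settle both questions in high dimension.

**Table 1.** Iterations with $m$ samples each, up to logarithmic factors.

| Method | Reference | Iterations |
|---|---|---|
| Accelerated gradient method | [17] | $(L_1R^2/\varepsilon)^{1/2}$ |
| Accelerated Cubic L-BFGS, fixed memory | [1] | $(L_1R^2/\varepsilon)^{1/2}+Q^{1/3}$ |
| Optimal Newton-type method, Hessian built by columns | [6, 15, 16] | $(d/m)\,Q^{2/7}$ |
| Optimal lazy-Hessian method | [22] | $d/m+(d/m)^{1/7}Q^{2/7}$ |
| **Accelerated Sampled QN**, $d\ge Q^3$ | Theorem 3.1 | $d/m+Q^{2/7}$ |
| **Lower bound**, $d\ge Q^3$ | Corollary 4.2 | $\min\{(L_1R^2/\varepsilon)^{1/2};\ d/m+Q^{2/7}\}$ |

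### 1.2 How to follow a changing Hessian

At step $t$, an optimal second-order method needs the Hessian to accuracy about $t^{-3/2}$. We want to spend only about $d/t$ samples on it. The difficulty is that the Hessian of $f$ can change by a matrix of much higher rank in one step.

We instead follow the Hessian of a Gaussian smoothing of $f$, with radius $\sigma=t^{-7/8}$. Its change between two iterates can be estimated from gradient differences with shared noise. If these differences have standard deviation $S$, then $d/t$ samples give an error of about $S\sqrt t/\sigma$.

Roughly, $S^2\le LD$. Here $D\approx t^{-9/2}$ is the Bregman divergence between the iterates, and $L$ bounds the Hessian at the sampled points. So we need $L\approx t^{-5/4}$, and we must keep the errors from accumulating. Three ingredients achieve this.

1. **A learned metric** keeps the mean Hessian below $t^{-5/4}$ and controls the smoothing bias.
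2. **Hessian concentration** transfers this bound to the sampled points. Lipschitz continuity alone gives only $t^{-7/8}$.
3. **Momentum on all dyadic time scales** bounds the Bregman divergences over long gaps. Each approximation is then a sum of logarithmically many corrections.

### 1.3 Related literature

**Second-order acceleration.** With exact Hessians, the optimal complexity is $\Theta(Q^{2/7})$ [2, 6, 15, 16]. Our outer loop modifies the scheme of Monteiro and Svaiter [16]. The closest result is by Zhang et al. [22]. With one Hessian per $p$ gradients, they obtain $\widetilde O(p+p^{1/7}Q^{2/7})$ and show that this is tight for deterministic lazy methods. To reach $\widetilde O(Q^{2/7})$ iterations, that approach needs about $dQ^{2/7}$ samples in total.

**Quasi-Newton methods.** Jiang and Mokhtari [13] obtain the rate $O(\min\{k^{-2},\sqrt{d\log k}\,k^{-5/2}\})$ from gradient history. Tupitsa [20] shows that linear-span methods with a fixed number of products per iteration cannot improve on $k^{-2}$ uniformly in the dimension.

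**Tools.** Randomized smoothing was used to reduce the number of rounds in [5, 9]. Our metric and its determinant potential follow the Online Newton Step [12], and the dyadic organization of corrections follows continual counting [10]. Inequality (B.2) is a relative of [22, Lemma 4.5]. The second half of the proof of Theorem 2.1 is a matrix John–Nirenberg argument, in the spirit of [14], using Cuculescu's projections [7]. The quadratic lower bound uses the Wishart conditioning of [4].

### 1.4 Contribution

- **Optimal rate with $\widetilde O(d)$ samples.** Theorem 3.1 removes the factor $(d/m)^{1/7}$ from the lazy-Hessian bound, using only gradients.
- **A matching lower bound.** Theorem 4.1 and Corollary 4.2 answer the question of [1] for all randomized methods.
- **Concentration of convex Hessians.** Theorem 2.1 bounds the fluctuation of the Hessian, in operator norm, by the square root of the fluctuation of the gradient.

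### 1.5 Organization

Section 2 constructs the Hessian approximation. Section 3 presents the accelerated method, and Section 4 gives the lower bounds. All proofs are in the Appendix.

## 2 Sampled Quasi-Newton approximation for convex functions

For a random vector $Z$, let $\operatorname{sd}(Z)^2=\mathbb E\|Z-\mathbb EZ\|^2$. The letters $C,c$ denote positive absolute constants.

**Theorem 2.1.** *Let $f$ be convex with $1$-Lipschitz Hessian. Let $h\sim N(0,\sigma^2I/d)$ with $\sigma\le1$, and set $G=\operatorname{sd}(\nabla f(x+h))$. If $100\log d\le\ell\le\sqrt d$ and $d\ge2$, then with probability at least $1-2e^{-\ell}$,*
$$\|\nabla^2f(x+h)-\mathbb E\nabla^2f(x+h)\|\le C\ell\sqrt{G+\ell/\sqrt d}.$$

**Normalization.** Let $\ell=C_1\log d$, and let $t_0$ be the least power of two above $\ell^{C_0}$. Here $C_0,C_1$ are large absolute constants. The method takes steps $t=t_0+1,\dots,T$, where $T=2^J$. The proof of Theorem 3.1 reduces the general problem to the case
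$$L_2=1,\quad\|x^*\|\le4,\quad\|\nabla^2f(x)\|\le t_0^{-7/2}(1+\|x-x^*\|),\quad d\ge T^{21/2}.\tag{1}$$
We call a point $u$ *admissible* if $\|u-x^*\|\le\ell$.

**Smoothing.** The method maintains matrices $I\preceq P_t\preceq P_{t+1}$. Define
$$\sigma_t=t^{-7/8},\qquad\Sigma_t=\tfrac{\sigma_t^2}{d}P_t^{-1},\qquad F_t(x)=\mathbb E_{h\sim N(0,\Sigma_t)}f(x+h).$$
We write $\|\cdot\|_t$ and $\operatorname{sd}_t$ for quantities measured in coordinates where $P_t=I$. Thus $\|x\|_t=\|P_t^{1/2}x\|$ for points, $\|g\|_t=\|P_t^{-1/2}g\|$ for gradients, and $\|H\|_t=\|P_t^{-1/2}HP_t^{-1/2}\|$ for Hessians. The last two norms do not increase with $t$. The Hessian remains $1$-Lipschitz in these coordinates.

**Curvature pairs.** Fix a step $t$, a point $u$, and a reference step $s\in[t/2,t]$ with iterate $x_s$. Draw independent $h\sim N(0,\Sigma_t)$ and $\tilde h\sim N(0,\Sigma_s-\Sigma_t)$, and put
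$$\Delta=\nabla f(u+h)-\nabla f(x_s+h+\tilde h).\tag{2}$$
With an independent copy $(h',\Delta')$, the *curvature pair* is
$$(\xi,Y)=\tfrac{\sqrt{d/2}}{\sigma_t}\,(h-h',\ \Delta-\Delta').$$
In coordinates where $P_t=I$, the vector $\xi$ is standard Gaussian. Integration by parts gives
$$\mathbb E\,Y\xi^\top=\nabla^2F_t(u)-\nabla^2F_s(x_s).$$
We also allow $s=\varnothing$, in which case every term involving $s$ is omitted.

**The update.** The procedure $\mathrm{Update}(u,s,n)$ works in the same coordinates. Let $N$ be the least power of two with $N\ge dn/t$, and draw $2N$ curvature pairs. Let $\Pi_j$ project onto the orthogonal complement of $Y_1,\dots,Y_{2^j}$, and set $\Pi_{-1}=I$. The procedure returns
$$B_s+\operatorname{sym}\sum_{j=0}^{\log_2N}(\Pi_{j-1}+\Pi_j)\,Z\,(\Pi_{j-1}-\Pi_j),\qquad Z=\frac1N\sum_{i=N+1}^{2N}Y_i\xi_i^\top.\tag{3}$$
Here $B_s$ is the approximation stored at step $s$, and $\operatorname{sym}X=(X+X^\top)/2$. The correction has rank at most $2N$.

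**Lemma 2.2.** *Assume (1), and let $u$ and $x_s$ be admissible. With probability at least $1-d^{-50}$, the correction in (3) differs from $\nabla^2F_t(u)-\nabla^2F_s(x_s)$, in the norm $\|\cdot\|_t$, by at most*
$$C\ell^C\big(t^{11/8}n^{-1/2}\operatorname{sd}_t(\Delta)+t^{-4}\big).$$

## 3 Accelerated Sampled Quasi-Newton method for convex functions

Step $t$ solves proximal problems of the form
$$\min_u\ \phi_\mu(u)=F_t(u)+\tfrac\mu2\|u-y_t\|_t^2.$$
As in [1], the regularized QN step adapts to the unknown Hessian error by doubling a parameter $\delta$.

> **Algorithm 1: $\mathrm{Solve}(B,\mu)$.**
> For $\delta=\mu,2\mu,4\mu,\dots$, set $u=y_t$ and $M=B+(\mu+2\delta)P_t$. While $M\succ0$ and $\|u-y_t\|_t\le1$, repeat the following at most $\lceil\ell\delta/\mu\rceil$ times.
> 1. Average $\lceil d/t\rceil$ samples of $\nabla f(u+h)$ with $h\sim N(0,\Sigma_t)$, and add $\mu P_t(u-y_t)$. Call the result $g$.
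> 2. If $\|g\|_t\le t^{-4}$, return $u$. Otherwise set $u=u-M^{-1}g$.

For the outer method, put
$$A_t=t^{7/2},\qquad a_t=A_t-A_{t-1},\qquad\beta_t=a_t/(12\ell).$$
Let $2^{\nu(t)}$ be the largest power of two dividing $t$. For $t\in(\tau,2\tau]$ with $\tau$ a power of two, let $w_t$ be the largest power of two not exceeding $\sqrt\tau$. The method keeps registers $j=0,\dots,J$. Register $j$ holds a past step $s_j$ and a weight $b_j$.

> **Algorithm 2: Accelerated Sampled QN.**
> Set $x_{t_0}=v_{t_0}=0$, $B_{t_0}=0$ and $P_{t_0}=P_{t_0+1}=I$. For all $j$, set $s_j=t_0$ and $b_j=A_{t_0}/(J+1)$.
> For $t=t_0+1,\dots,T$:
> 1. Set $\omega_t=a_t+\sum_{j\le\nu(t)}b_j$, $\ \lambda_t=\omega_t/a_t^2$, and $y_t=\big(a_tv_{t-1}+\sum_{j\le\nu(t)}b_jx_{s_j}\big)/\omega_t$.
> 2. Set $u=y_t$. For $i=\lceil\log_2(1/\lambda_t)\rceil,\dots,0$, set $u=\mathrm{Solve}(\mathrm{Update}(u,t-1,1),\,2^i\lambda_t)$. Then set $x_t=u$.
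> 3. Let $n=2^{\nu(t)}$. If $n<w_t$, set $B_t=\mathrm{Update}(x_t,t-n,n)$. Otherwise set $B_t=\mathrm{Update}(x_t,\varnothing,w_t)$.
> 4. Draw one curvature pair $(\xi_0,Y_0)$ at $x_t$ with $s=\varnothing$. Then draw $N=\lceil\ell^2\beta_t\|Y_0\|_t^2+d/t\rceil$ more. Set $\widehat W_t=\frac1N\sum_{i=1}^NY_iY_i^\top$ and $P_{t+1}=P_t+\beta_t\widehat W_t$.
> 5. Set $\tilde v_t=v_{t-1}+\frac{\omega_t}{a_t}(x_t-y_t)$ and $v_t=P_{t+1}^{-1}(P_t\tilde v_t+\beta_t\widehat W_tx_t)$.
> 6. Set $s_j=t$ for $0\le j\le\nu(t)$, and $b_j=A_t/(J+1)$ for $1\le j\le\nu(t)$. Set $b_0=A_t-\sum_{j\ge1}b_j$.
>
> Return $x_T$.

**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold, and let $Q\ge1$. With probability at least $0.99$, Algorithm 2, applied after the reduction to (1), finds an $\varepsilon$-solution using $\widetilde O(Q^{2/7})$ batches that contain $\widetilde O(d+Q^3)$ gradients in total. Consequently, for $d\ge Q^3$ and any $m\ge1$, it is an $m$-sample method that needs*
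$$\widetilde O\Big(\tfrac dm+\big(\tfrac{L_2R^3}{\varepsilon}\big)^{2/7}\Big)\quad\text{iterations.}$$

Thus sampling a fraction $m/d=Q^{-2/7}$ of the Hessian per iteration is as good as having all of it, up to logarithms.

## 4 Lower bounds

**Theorem 4.1.** *Consider any randomized $m$-sample method that makes $k\ge1$ iterations. In each case below, there is a function satisfying Assumptions 1.1–1.3 on which the output $\hat x$ obeys the stated bound with probability at least $1/2$.*

*(a) If $k\le cd/m$, then $f(\hat x)-f^*\ge cL_1R^2/k^2$. Here $f$ is quadratic.*

*(b) If $d\ge Ck^3\log(2km)$, then $f(\hat x)-f^*\ge c\min\{L_1R^2/k^2;\ L_2R^3/k^{7/2}\}$.*

Part (a) says that sampling gives no worst-case gain over the accelerated gradient method until the total number of samples is of order $d$. Bounds of type (b) are known [8, 11]. We include a short proof covering our exact setting.

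**Corollary 4.2.** *Let $\varepsilon\le c\min\{L_1R^2,L_2R^3\}$, $d\ge Q^3$ and $1\le m\le d$. Under Assumptions 1.1–1.3, the optimal worst-case number of iterations for finding an $\varepsilon$-solution with probability $2/3$ is*
$$\widetilde\Theta\Big(\min\Big\{\big(\tfrac{L_1R^2}{\varepsilon}\big)^{1/2};\ \tfrac dm+\big(\tfrac{L_2R^3}{\varepsilon}\big)^{2/7}\Big\}\Big).$$
*The lower bound loses no logarithmic factor.*

**Scope.** These results concern oracle complexity. Algorithm 2 stores dense matrices, and we have optimized neither its logarithmic factors nor the condition $d\ge Q^3$. It samples gradients at different points. We do not determine whether the same upper bound holds when all queries of an iteration must share one base point. The lower bounds cover that case too.

## A Proofs of Section 2

We write $X\lesssim X'$ for $X\le C\ell^CX'$. The constants $C$ do not depend on $C_0$ or $C_1$. We first take $C_1\ge100$ large. We then take $C_0$ so large that each of the finitely many factors $C\ell^C$ below is at most $t_0^{1/8}$.

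"With high probability" (whp) means with conditional probability at least $1-d^{-50}$, given the past. The variables that we truncate have $L^4$-norm at most $d^3$. Discarding an event of probability $Cd^{-50}$ therefore changes their means by at most $d^{-10}$. These errors are absorbed by the additive terms in our bounds.

We use the following standard facts for a standard Gaussian vector $\xi$.

- **Poincaré:** $\operatorname{Var}\phi(\xi)\le\mathbb E\|\nabla\phi\|^2$.
- **Concentration:** $\|\phi-\mathbb E\phi\|_{L^q}\le C\sqrt q\,\|\nabla\phi\|_{L^q}$ for $q\ge2$, which we use with $q=\ell$. If $\phi$ is $1$-Lipschitz, then $\mathbb P(\phi>\mathbb E\phi+z)\le e^{-z^2/2}$.
- **Covariance identity:** $\operatorname{Cov}(\phi,\psi)=\int_0^1\mathbb E\langle\nabla\phi(\xi),\nabla\psi(\xi_\alpha)\rangle\,d\alpha$, where $\xi_\alpha$ is an $\alpha$-correlated copy of $\xi$.

We also use the matrix Bernstein inequality [19]. Suppose $\|X\|\le K$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le V$. Then, with probability $1-e^{-\ell}$, the average of $N$ independent copies of $X$ is within $C(\sqrt{\ell V/N}+\ell K/N)$ of $\mathbb EX$.

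Suppose $\|Y\|^2\le v$. Let $W=\mathbb EYY^\top$, and let $\widehat W$ be its $N$-sample average. Applying Bernstein's inequality to $(W+\theta I)^{-1/2}YY^\top(W+\theta I)^{-1/2}$ gives, whp,
$$\tfrac12(W+\theta I)\preceq\widehat W+\theta I\preceq\tfrac32(W+\theta I)\qquad\text{if }\theta\ge C\ell v/N.\tag{A.1}$$

Finally, consider a curvature pair at admissible points, in coordinates where $P_t=I$. By (1), the Jacobian of $Y$ with respect to the underlying standard Gaussians has operator norm at most $C\ell$ in $L^\ell$. Hence, for any fixed matrix $U$ with $\|U\|\le1$, whp,
$$\tfrac12\mathbb E\|UY\|^2-C\ell^3\le\|UY\|^2\le2\,\mathbb E\|UY\|^2+C\ell^3.\tag{A.2}$$

**Lemma A.1.** *Let $f$ be convex with $1$-Lipschitz Hessian, and let $h$ be a centered isotropic Gaussian. Set $H=\nabla^2f(y+h)$ and $G=\operatorname{sd}(\nabla f(y+h))$. Then $\mathbb E(H-\mathbb EH)^2\preceq4G\,I$.*

*Proof.* Fix a unit vector $e$ and $\rho>0$. Let $g_\pm=\nabla f(y\pm\rho e+h)$, and apply the covariance identity to each coordinate. It expresses $\mathbb E\langle g_+-\mathbb Eg_+,\,g_--\mathbb Eg_-\rangle$ through traces of products of two positive semidefinite Hessians. This quantity is therefore nonnegative, so
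$$\operatorname{sd}(g_+-g_-)\le\operatorname{sd}(g_++g_-).$$
Each $g_\pm$ is within $\rho^2/2$ of $\nabla f(y+h)\pm\rho He$. Thus $2\rho\operatorname{sd}(He)-\rho^2\le2G+\rho^2$. Optimizing over $\rho$ gives $\operatorname{sd}(He)\le2\sqrt G$. ∎

*Proof of Theorem 2.1.* Write $h$ as a sum of $d$ independent, identically distributed Gaussian increments. Let $M=\nabla^2f(x+h)-\mathbb E\nabla^2f(x+h)$. Let $M_i$ be the conditional mean of $M$ given the first $i$ increments, and let $G_i$ be the corresponding conditional standard deviation of the gradient.

The Hessian is Lipschitz, so $\|M\|\le\|h\|+1$. For the same reason, all jumps $\|M_i-M_{i-1}\|$ are at most $3/\sqrt d$, except with probability $de^{-d/2}$.

By Poincaré's inequality, $G_i$ is a $1$-Lipschitz function of the $i$-th partial sum. Also $\mathbb EG_i\le G$. With $G'=G+\ell/\sqrt d$, concentration gives $\mathbb E(G_i-G')_+\le e^{-\ell^2/2}$.

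Put $b=8\sqrt{G'}$ and $\varphi(a)=\mathbb E\operatorname{tr}(M-aI)_+^2$. Fix $a\ge b$ and set $q_0=I$. Let $q_i$ be the spectral projection for $(-\infty,a]$ of $q_{i-1}M_iq_{i-1}$, regarded as an operator on the range of $q_{i-1}$. Put $p_i=q_{i-1}-q_i$ and $p=\sum_ip_i$. Then
$$p_iM_iq_i=0,\qquad ap_i\preceq p_iM_ip_i\preceq(a+\|M_i-M_{i-1}\|)\,p_i.$$
Consequently $M=M'+E$, where
$$M'=q_dMq_d+\sum_ip_iM_ip_i,\qquad E=\sum_i\big[p_i(M-M_i)q_{i-1}+q_i(M-M_i)p_i\big].$$

When the jumps are small, $M'\preceq(a+b)I$, so $\operatorname{tr}(M-(a+b)I)_+^2\le\|E\|_F^2$. The summands of $E$ occupy disjoint blocks. Applying Lemma A.1 conditionally gives
$$\mathbb E\|E\|_F^2\le2\sum_i\mathbb E\|(M-M_i)p_i\|_F^2\le8\sum_i\mathbb E[G_i\operatorname{tr}p_i].$$
Including the exceptional events, we obtain
$$\varphi(a+b)\le8G'\,\mathbb E\operatorname{tr}p+e^{-3\ell}.$$

The martingale property gives $\mathbb E\operatorname{tr}(p_iM)=\mathbb E\operatorname{tr}(p_iM_i)\ge a\,\mathbb E\operatorname{tr}p_i$. Hence
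$$b\,\mathbb E\operatorname{tr}p\le\mathbb E\operatorname{tr}\big(p(M-(a-b)I)\big)\le\sqrt{\mathbb E\operatorname{tr}p\cdot\varphi(a-b)}.$$
It follows that $\varphi(a+b)\le\frac18\varphi(a-b)+e^{-3\ell}$.

Iterate this $\lceil2\ell\rceil$ times, starting from $\varphi(0)\le4d$. We get $\varphi(2\lceil2\ell\rceil b)\le2e^{-3\ell}$. Since $b^2\ge d^{-1/2}$, Markov's inequality gives $\lambda_{\max}(M)\le C\ell b$ with probability $1-e^{-\ell}$. The same argument applies to $-M$. ∎

*Proof of Lemma 2.2.* Let $A=\mathbb EY\xi^\top$, which is symmetric, and let $W=\mathbb EYY^\top$. Bessel's inequality gives $A^2\preceq W$. By (A.2), we may truncate at
$$\|Y\|^2\le v:=2d\operatorname{sd}_t(\Delta)^2/\sigma_t^2+C\ell^3.$$
The empirical covariance of $Y_1,\dots,Y_{2^j}$ vanishes on the range of $\Pi_j$. So (A.1) gives $\|\Pi_jW\Pi_j\|\le C\ell v/2^j$ whp. This bound is trivial for $j=-1$.

If $Z$ is replaced by $A$, the symmetrized sum in (3) telescopes to $A-\Pi A\Pi$, where $\Pi$ is the last projection. Moreover $\|\Pi A\Pi\|\le\sqrt{C\ell v/N}$.

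Now condition on the first $N$ pairs. The projection $E_j=\Pi_{j-1}-\Pi_j$ has rank at most $2^j$, so we may truncate at $\|E_j\xi\|^2\le C\ell2^j$. Apply Bernstein's inequality to $X=\Pi_{j-1}Y\xi^\top E_j$, with $K=\sqrt{C\ell vN}$ and $V=C\ell^2v$. This gives
$$\|\Pi_{j-1}(Z-A)E_j\|\lesssim\sqrt{v/N}.$$
The same bound holds with $\Pi_j$ in place of $\Pi_{j-1}$. Sum over $j$, and use $N\ge dn/t$ and $d\ge t^{21/2}$. ∎

## B Proofs of Section 3

We assume (1) until the final proof. The weights sum to $A_t$ after step $t$, and $b_j\ge A_{s_j}/\ell$. Also
$$t^{5/2}\le a_t\le4t^{5/2},\qquad t^{-3/2}/(C\ell)\le\lambda_t\le t^{-3/2}.$$

Let $D(y,y')=f(y)-f(y')-\langle\nabla f(y'),y-y'\rangle$. With $h\sim N(0,\Sigma_t)$, define
$$g_t=\nabla F_t(x_t),\qquad G_t=\operatorname{sd}_t(\nabla f(x_t+h)),\qquad\widetilde G_t=\operatorname{sd}_{t+1}(\nabla f(x_t+h)),$$
$$c_t=F_t(x_t)+\langle g_t,x^*-x_t\rangle-f^*,\qquad\gamma_t=\tfrac1d\log\tfrac{\det P_{t+1}}{\det P_t}.$$
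For $s<t$, take $h,\tilde h,\Delta$ as in (2) with $u=x_t$. Set $S_{s,t}=\operatorname{sd}_t(\Delta)$ and
$$D_{s,t}=\mathbb ED(x_s+h+\tilde h,\,x_t+h)=F_s(x_s)-F_t(x_t)-\langle g_t,x_s-x_t\rangle\ge0.$$
The triangle inequality gives $G_t\le\widetilde G_s+S_{s,t}\le G_s+S_{s,t}$.

**Lemma B.1.** *Let $f$ be convex with $1$-Lipschitz Hessian, and let $H=\nabla^2f(y)$. Then*
$$\|\nabla f(y)-\nabla f(y')\|\le2\sqrt{\|H\|\,D(y,y')}+2D(y,y')^{2/3},\tag{B.1}$$
$$\|He\|^2\le4(\|H\|+\|e\|)\,D(y+e,y).\tag{B.2}$$

*Proof.* The function $D(\cdot,y')$ is nonnegative. Move from $y$ by a distance $\rho$ against its gradient. With $D=D(y,y')$, Taylor's formula gives
$$\|\nabla f(y)-\nabla f(y')\|\le D/\rho+\rho\|H\|/2+\rho^2/6.$$
Taking $\rho=\min\{\sqrt{D/\|H\|},D^{1/3}\}$ proves (B.1).

For any $z$, the three-point identity and convexity give
$$D(y+e,y)\ge\langle\nabla f(y+z)-\nabla f(y),\,e-z\rangle\ge\langle Hz,e\rangle-\big(\|H\|+\tfrac12\|e-z\|\big)\|z\|^2.$$
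Take $z=He/(2\|H\|+2\|e\|)$. Its norm is at most $\|e\|/2$, and (B.2) follows. ∎

**Lemma B.2 (metric).** *Suppose that all iterates up to step $t$ are admissible. Then, whp:*

*(a) $\nabla^2F_t(x_t)\preceq\beta_t^{-1/2}P_{t+1}$.*

*(b) $\widetilde G_t^2\le C\ell\,t^{-17/4}(\gamma_t+1/t)$ and $\sum_{s\le t}\gamma_s\le\ell$.*

*(c) $a_tc_t+\frac{\beta_t}2e^\top\widehat W_te\le Ca_t\sigma_tG_t+C/t$, where $e=x^*-x_t$.*

*Parts (a) and (b) also hold at $t=t_0$.*

*Proof.* The claim at $t_0$ follows from (1). For $t>t_0$, we drop the index $t$. For (a) and the first part of (b), use coordinates where $P_t=I$.

Put $W=\mathbb EYY^\top$, $\bar H=\nabla^2F_t(x_t)$ and $K=I+\beta W$. Then $\bar H^2\preceq W$ and $\operatorname{tr}W=dG^2/\sigma^2$. By (A.2), the sample size in line 4 is large enough for (A.1) with $\theta=1/\beta$. Hence
$$\tfrac12K\preceq P_{t+1}\preceq\tfrac32K.$$
Since $2\sqrt\beta\,\bar H\preceq I+\beta\bar H^2\preceq K$, part (a) follows.

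Next, (A.2) with $U=K^{-1/2}$ gives
$$\beta\operatorname{tr}(P_{t+1}^{-1}W)\le4\beta\operatorname{tr}(K^{-1}\widehat W)+C\beta\ell^3\le6\operatorname{tr}(I-P_{t+1}^{-1})+d/t\le6d\gamma_t+d/t.$$
The left side equals $\beta d\widetilde G^2/\sigma^2$, which proves the first part of (b). In the original coordinates, every sampled $Y$ has norm at most $C\ell\sqrt d$ whp. Thus $\|P_{t+1}\|\le d^2$, which proves the second part.

For (c), return to the original coordinates. Let $H=\nabla^2f(x_t+h)$ and $\bar D=\mathbb ED(x^*,x_t+h)$. Then
$$c_t+\bar D=\mathbb E\langle\nabla f(x_t+h),h\rangle\le\sigma G.$$
Poincaré's inequality gives
$$e^\top We\le\mathbb E\|He\|_t^2\le2\,\mathbb E\|H(e-h)\|^2+2\,\mathbb E\|Hh\|_t^2.$$
On the event $\|h\|\le2$, we have $\|H\|+\|e-h\|\le3\ell$. By (B.2), the first term is at most $24\ell\bar D+t^{-4}$. The second is at most $C(G^2+\sigma^4)$, because $\|H-\bar H\|_t\le\|h\|_t+\sigma$ and $\mathbb E\|\bar Hh\|_t^2\le G^2$.

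Concentration gives $|\langle Y,e\rangle|\le C\ell^3$ whp. Since $N\ge t^{19/2}$, Hoeffding's inequality yields $e^\top\widehat We\le e^\top We+t^{-4}$. Finally, $G\le C\ell\sigma$ by Poincaré's inequality, and $a\sigma^4\le4/t$. Combining these bounds proves (c). ∎

**Lemma B.3 (stability).** *Suppose Lemma B.2(a) holds at step $s$, and let $u,x_s$ be admissible. Take $\Delta$ from (2), and put $D^+=\mathbb ED(x_s+h+\tilde h,u+h)+s^{-5}$. For every $t'>s$,*
$$\mathbb E\|\Delta\|_{t'}^2\le C\min\big\{\sigma_s;\ \ell(s^{-5/4}+\sqrt{G_s})\big\}D^++C(D^+)^{4/3}.$$

*Proof.* The vector $h+\tilde h$ has law $N(0,\Sigma_s)$. Lemma B.2(a) bounds the mean of $H=\nabla^2f(x_s+h+\tilde h)$ by $C\sqrt\ell\,s^{-5/4}$ in the norm $\|\cdot\|_{t'}$.

Whp, the fluctuation of $H$ in the larger norm $\|\cdot\|_s$ is at most $3\sigma_s$, by Lipschitz continuity. By Theorem 2.1, it is also at most $C\ell(\sqrt{G_s}+s^{-5/4})$.

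The divergence $D(x_s+h+\tilde h,u+h)$ has gradient at most $C\ell^2/\sqrt d$ in $L^\ell$, as a function of standard Gaussians. It is therefore at most $D^+$ whp. Apply (B.1) in coordinates where $P_{t'}=I$, and take expectations. ∎

**Lemma B.4 (inner method).** *Let $\|y_t-x^*\|\le\ell/2$ and $\mu\in[\lambda_t,2]$. Suppose the minimizer $u_\mu$ of $\phi_\mu$ satisfies $r:=\|u_\mu-y_t\|_t\le1/10$. Whp, $\mathrm{Solve}(B,\mu)$ returns a point with $\|\nabla\phi_\mu(u)\|_t\le2t^{-4}$. The number of batches is*
$$\lesssim1+\big(\|B-\nabla^2F_t(y_t)\|_t+r\big)/\mu.$$

*Proof.* Use coordinates where $P_t=I$. By Poincaré's inequality and concentration, each gradient estimate has error at most $\eta=C\ell t^{-45/8}$ whp. This proves the claimed accuracy of any returned point.

Consider a trial with $\delta\ge\|B-\nabla^2F_t(y_t)\|+3r+\mu$. Put $e=u-u_\mu$, and let $H$ be the average of $\nabla^2\phi_\mu$ over $[u_\mu,u]$. As long as $\|e\|\le2r+4\eta/\mu$, we have
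$$\delta I\preceq M-H\preceq3\delta I,\qquad H\succeq\tfrac\mu{4\delta}M.$$
The next error $e^+$ then satisfies
$$\|e^+\|_M\le\min\big\{(1-\tfrac\mu{4\delta})\|e\|_M;\ \sqrt{3\delta}\,\|e\|\big\}+\eta/\sqrt\delta.$$
Use the second bound for the first step and the first bound afterwards. After $i\ge1$ steps,
$$\|e\|\le2r(1-\tfrac\mu{4\delta})^{i-1}+4\eta/\mu.$$
So the iterates stay in the required region. By the end of the trial, $\|g\|\le C\ell\eta/\mu\le t^{-4}$. The costs of the trials form a geometric sum. ∎

**Lemma B.5 (convergence).** *Suppose that all the preceding high-probability events occur. Then every iterate and every trial point is admissible, and the potential*
$$\Phi_t=\sum_jb_j\big(F_{s_j}(x_{s_j})-f^*\big)+\tfrac12\|v_t-x^*\|_{t+1}^2$$
*satisfies $\Phi_t\le\ell^2/8$. With the register values from the start of each step,*
$$\sum_t\Big(\sum_{j\le\nu(t)}b_jD_{s_j,t}+\|\tilde v_t-v_{t-1}\|_t^2\Big)\le\ell^2.\tag{B.3}$$

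*Proof.* All terms of $\Phi_t$ are nonnegative, and $\Phi_{t_0}\le C$. Assume inductively that $\Phi_{t-1}\le\ell^2/8$ and that all earlier iterates are within $\ell/2$ of $x^*$. Then $y_t$ is also within $\ell/2$ of $x^*$.

The following calculation holds for any candidate $x_t$ with $\|\nabla\phi_{\lambda_t}(x_t)\|_t\le2t^{-4}$. Let $\widetilde\Phi_t$ denote $\Phi_t$ with its last term replaced by $\frac12\|\tilde v_t-x^*\|_t^2$. By construction,
$$\omega_tx_t=a_t\tilde v_t+\sum_{j\le\nu(t)}b_jx_{s_j},\qquad a_tg_t=P_t(v_{t-1}-\tilde v_t)+a_t\nabla\phi_{\lambda_t}(x_t).$$
Sum the identities defining $D_{s_j,t}$ with weights $b_j$, and expand the squared distance. This gives
$$\widetilde\Phi_t+\sum_{j\le\nu(t)}b_jD_{s_j,t}+\tfrac12\|\tilde v_t-v_{t-1}\|_t^2\le\Phi_{t-1}+a_tc_t+8t^{-3/2}\|\tilde v_t-x^*\|_t.\tag{B.4}$$

*A rough bound.* By convexity and (1), $c_t\le F_t(x^*)-f^*\le\sigma_t^2$. So both sides of (B.4) are at most $Ct^{3/4}$, and the last term is at most $Ct^{-9/8}$. In particular,
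$$\|x_t-y_t\|_t\le C\ell t^{-5/8}\le\tfrac1{10},\qquad D_{t-1,t}\le C\ell t^{-11/4}\le\sigma_t^3.$$
This applies also to the exact minimizer $u_{\lambda_t}$. The distance $\|u_\mu-y_t\|_t$ is nonincreasing in $\mu$. Hence Lemma B.4 applies to every call in line 2, and all trial points are admissible. Lemma B.3 now gives
$$S_{t-1,t}^2\le C\sigma_t(D_{t-1,t}+t^{-5}).\tag{B.5}$$

*The sharp bound.* The point $v_t$ minimizes the nonnegative quadratic
$$z\mapsto\|z-\tilde v_t\|_t^2+\beta_t(z-x_t)^\top\widehat W_t(z-x_t).$$
Therefore $\Phi_t\le\widetilde\Phi_t+\frac{\beta_t}2e^\top\widehat W_te$, where $e=x^*-x_t$. Add this last term to both sides of (B.4). By Lemma B.2(c), the right side becomes at most
$$\Phi_{t-1}+Ca_t\sigma_t(\widetilde G_{t-1}+S_{t-1,t})+C/t.$$
By (B.5) and $b_0\ge A_{t-1}/\ell$,
$$Ca_t\sigma_tS_{t-1,t}\le\tfrac12b_0D_{t-1,t}+C\ell t^{-9/8}.$$
The first term is absorbed by the left side of (B.4). By Lemma B.2(b) and Cauchy–Schwarz,
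$$\sum_ta_t\sigma_t\widetilde G_{t-1}\le C\sqrt\ell\sum_tt^{-1/2}\sqrt{\gamma_{t-1}+1/t}\le C\ell^{3/2}.$$

Summing over the steps bounds $\Phi_t$, $\widetilde\Phi_t$ and the partial sums in (B.3) by $C\ell^{3/2}\le\ell^2/8$. In particular, $\|\tilde v_t-x^*\|\le\ell/2$. Since $x_t$ is a convex combination of $\tilde v_t$ and earlier iterates, the induction closes. ∎

**Lemma B.6 (cost).** *On the same events, for each power of two $\tau\in[t_0,T/2]$, the steps $t\in(\tau,2\tau]$ use $\lesssim\tau$ batches and $\lesssim d$ gradients.*

*Proof.* Let $w=2^\kappa$ be the common value of $w_t$ on this block. Write $\langle\cdot\rangle_j$ for the average over the multiples of $2^j$ in the block. Put $r_t=\|x_t-y_t\|_t+\tau^{-3/2}$.

When $j\le\kappa$ and $2^j$ divides $t$, register $j$ holds step $t-2^j$ with weight at least $A_\tau/\ell$. Thus (B.3) gives
$$\langle D_{t-2^j,t}\rangle_j\lesssim2^j\tau^{-9/2},\qquad\langle r_t^2\rangle_0\lesssim\tau^{-3}.$$
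Lemma B.2(b) and (B.5) give
$$\langle G_t^2\rangle_0\lesssim\tau^{-21/4},\qquad\langle\gamma_t\rangle_0\lesssim\tau^{-1}.\tag{B.6}$$
Applying (B.6) to the preceding block, or using (1) if $\tau=t_0$, we also get $G_\tau\lesssim\tau^{-17/8}$.

*Noise on each scale.* Put $\bar G_j=\langle G_t\rangle_j$ and $\bar S_j=\langle S_{t-2^j,t}\rangle_j$. Sum the inequality
$$2G_t\le G_t+G_{t-2^j}+S_{t-2^j,t}$$
over the multiples of $2^{j+1}$. This gives $\bar G_{j+1}\le\bar G_j+\bar S_j$ for $j<\kappa$.

For $j\le\kappa$, Lemma B.3 and Hölder's inequality give
$$\bar S_j\lesssim\Big(\tau^{-5/8}+\big(\bar G_j+2^jG_\tau/\tau\big)^{1/4}\Big)2^{j/2}\tau^{-9/4}+2^{2j/3}\tau^{-3}.$$
As long as $\bar G_j\le\tau^{-5/2}$, the right side is $\lesssim2^{j/2}\tau^{-23/8}$. Summing these bounds and using (B.6) gives $\bar G_{j+1}\lesssim\tau^{-21/8}$, with a logarithmic factor independent of $j$. By the choice of $t_0$, this is again at most $\tau^{-5/2}$. By induction,
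$$\bar S_j\lesssim2^{j/2}\tau^{-23/8},\qquad\bar G_j\lesssim\tau^{-21/8}\qquad(j\le\kappa).\tag{B.7}$$

*Stored approximations.* Let $\delta_t=\|B_t-\nabla^2F_t(x_t)\|_t$. Following the references in line 3 removes the lowest binary digits of $t$ until a multiple of $w$ is reached. So an error made at step $s$ enters $\delta_t$ for $\min\{2^{\nu(s)},w\}$ values of $t\in[\tau,2\tau)$. Lemma 2.2 and (B.7) yield
$$\langle\delta_{t-1}\rangle_0\lesssim\tau^{11/8}\Big(\sum_{j<\kappa}2^{-j/2}\bar S_j+w^{-1/2}\big(\bar G_\kappa+wG_\tau/\tau\big)\Big)+\tau^{-7/2}\lesssim\tau^{-3/2}.$$

*Trial approximations.* Consider a call in line 2 with parameter $\mu$ and current point $u$. Either $u=y_t$ and $\mu\ge1$, or $u$ approximately minimizes $\phi_{2\mu}$. In both cases,
$$\|u-x_t\|_t\le Cr_t,\qquad\langle\nabla F_t(u)-g_t,\,u-x_t\rangle\lesssim\mu r_t^2.$$
In the first case this uses (1). In the second it uses $\|\nabla F_t(u)\|_t+\|g_t\|_t\le C\mu r_t$.

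Let $V$ be the covariance of $\nabla f(u+h)-\nabla f(x_t+h)$, in coordinates where $P_t=I$. Poincaré's inequality gives $V\preceq C\sigma_t^2r_t^2I/d$. Since $\operatorname{tr}(I-P_{t+1}^{-1})\le d\gamma_t$, we have
$$\operatorname{tr}V\le\operatorname{tr}(P_{t+1}^{-1}V)+C\sigma_t^2r_t^2\gamma_t.$$
Apply Lemma B.3 to the first term, with $s=t$ and $D^+\lesssim\mu r_t^2$. Since $\mu\ge\lambda_t$,
$$\frac{\sqrt{\operatorname{tr}V}}\mu\lesssim\Gamma_t:=\tau^{3/4}\big(\tau^{-5/8}+G_t^{1/4}\big)r_t+\tau^{1/2}r_t^{4/3}+\tau^{5/8}r_t\sqrt{\gamma_t}.$$
By (B.6) and Hölder's inequality, $\langle\Gamma_t\rangle_0\lesssim\tau^{-11/8}$.

The vector $\Delta$ used by $\mathrm{Update}(u,t-1,1)$ satisfies $\operatorname{sd}_t(\Delta)\le S_{t-1,t}+\sqrt{\operatorname{tr}V}$. By Lemmas 2.2 and B.4, the number of batches in line 2 is
$$\lesssim1+\tau^{3/2}\big(\delta_{t-1}+r_t+\tau^{11/8}S_{t-1,t}\big)+\tau^{11/8}\Gamma_t.$$
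The block average of this expression is $\lesssim1$, and each of these batches contains $O(d/\tau)$ gradients.

Lines 3 and 4 use three batches per step. Over the block, line 3 uses $O(d\ell)$ gradients. Line 4 uses $\lesssim\sum_t(\beta_tdG_t^2/\sigma_t^2+d/t)\lesssim d$ gradients, by (A.2) and (B.6). ∎

*Proof of Theorem 3.1.* Rescale so that $L_2=R=1$. Let $T$ be the least power of two above $2t_0(\ell^2Q)^{2/7}$. Add dummy variables until $d\ge T^{21/2}$, recomputing $\ell,t_0,T$ for the new dimension. That dimension is $\widetilde O(d+Q^3)$.

One batch of $d+1$ gradients gives, by finite differences, a symmetric matrix $M$ with
$$\nabla^2f(0)+I\preceq M\preceq\nabla^2f(0)+3I.$$
Set $\bar x=-M^{-1}\nabla f(0)$. Taylor's formula and $\nabla f(x^*)=0$ give $\|M(x^*-\bar x)\|\le7/2$. Also $\nabla^2f(x^*)\preceq M$. Hence the function
$$u\mapsto t_0^{-7/2}f(\bar x+M^{-1/2}u)$$
satisfies (1). We run Algorithm 2 on this function.

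Until the first failure of a high-probability event, all points are admissible and $\operatorname{sd}_t(\Delta)\le C\ell\sigma_t$. Lemmas 2.2 and B.4 then give a crude bound of $d^2$ on the total number of samples. A union bound shows that all events occur with probability at least $0.99$.

At step $T$, every register holds $T$. Since $f\le F_T$, Lemma B.5 bounds the error for the original function by $t_0^{7/2}\ell^2/T^{7/2}\le1/Q$. Summing Lemma B.6 over the blocks bounds the numbers of batches and gradients. Splitting each batch into groups of at most $m$ queries gives the iteration bound. ∎

## C Proofs of Section 4

In both parts we choose $f$ at random, so we may fix the random bits of the method. We treat its output as a query in iteration $k+1$.

*Proof of Theorem 4.1(a).* Let $H=XX^\top$, where $X\in\mathbb R^{d\times d}$ has independent $N(0,1/d)$ entries. Fix a unit vector $b$ and a large constant $K$, and put
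$$j=\lfloor d/(Kk)\rfloor,\qquad\mu=(j/d)^2,\qquad f(x)=\tfrac12x^\top(H+\mu I)x-b^\top x.$$
Taking $c$ small makes $j$ larger than any prescribed constant.

*The value the method can reach.* Each query can be answered from two products with $H$. We may assume that each iteration multiplies $H$ by $2m$ new orthonormal vectors, orthogonal to the earlier ones. Let $V_i$ be their span after $i$ iterations. Then $n_i=d-2mi\ge d/2$ for $i\le k+1$.

Given the answers so far, the Schur complement $S$ of the $V_i$-block of $H$ is Wishart, with dimension $n_i$, with $n_i$ degrees of freedom, and with scale $1/d$ [4]. This follows by induction from rotation invariance and the independence of a Wishart Schur complement from the eliminated rows.

Let $z_i$ minimize $\frac12x^\top Hx-b^\top x$ over $V_i$. Put $\psi_i=b^\top z_i$ and $r_i=b-Hz_i\in V_i^\perp$. Both are determined by the answers so far. Partition $S$ and $r_i=(r',r'')$ according to the next queries. Block elimination gives
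$$\psi_{i+1}-\psi_i=r'^\top S_{11}^{-1}r',\qquad r_{i+1}=r''-S_{21}S_{11}^{-1}r'.$$
We have $\mathbb ES_{11}^{-1}=\frac d{n_{i+1}-1}I$. Given $S_{11}$, the entries of $S_{21}S_{11}^{-1/2}$ are independent $N(0,1/d)$. Conditionally on the past, therefore,
$$\mathbb E(\psi_{i+1}-\psi_i)\le3\|r_i\|^2,\qquad\mathbb E\|r_{i+1}\|^2\le(1+3/d)\|r_i\|^2.$$
Hence $\mathbb E\psi_{k+1}\le Ck$. Since $\hat x\in V_{k+1}$, Markov's inequality gives $f(\hat x)\ge-Ck$ with probability $0.9$.

*The optimal value.* Szarek [18] proved that, for $i\le d/2$, the $i$-th smallest singular value of $X$ lies in $[ci/d,Ci/d]$ with probability at least $1-Ce^{-ci^2}$. With probability $0.99$, this holds for all $j\le i\le d/2$, and $\|H\|\le9$.

Put $\psi=b^\top(H+\mu I)^{-1}b=-2f^*$. The eigenvectors of $H$ are Haar distributed and independent of its spectrum. With probability $0.99$, the projection of $b$ onto the lowest $j$ eigenvectors has squared norm at least $j/(2d)$. This gives $\psi\ge cd/j$.

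The conditional mean of $\psi$ given such a spectrum is $\frac1d\operatorname{tr}(H+\mu I)^{-1}\le Cd/j$. Thus, with probability at least $0.9$,
$$cd/j\le\psi\le Cd/j,\qquad\|x^*\|^2\le\psi/\mu\le C(d/j)^3,\qquad\|\nabla^2f\|\le10.$$
For $K$ large, the error is at least $cd/j$ with probability $0.8$. Rescaling to the given $L_1$ and $R$ produces an error of at least $cL_1R^2(j/d)^2\ge c'L_1R^2/k^2$. Averaging yields a fixed hard function. ∎

*Proof of Theorem 4.1(b).* We use a randomly rotated chain with a flat region, following the approach of [21]. Put $n=k+1$, $b=n^{-3/2}$ and $\gamma=b/100$. Let $\chi$ vanish on $(-\infty,0]$ and satisfy $\chi''(z)=(b-|z-b|)_+$. Then $0\le\chi'\le b^2$ and $\chi(b)=b^3/6$.

Choose a uniformly random orthonormal system $u_1,\dots,u_n$. With $z_0=n^{-1/2}$, $z_i=\langle u_i,x\rangle$ and $\rho=\sqrt{1+\|x\|^2}$, define
$$f_0(x)=\sum_{i=1}^n\chi(z_{i-1}-z_i-2\gamma\rho)+3nb^2\gamma\rho.$$
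This expression is convex in $(z,\rho)$ and nondecreasing in $\rho$, so $f_0$ is convex.

The map from $x$ to the $n$ arguments of $\chi$ has Jacobian norm at most $3$. The second and third derivatives of $\rho$ are bounded. The chain rule then shows that $\|\nabla^2f_0\|\le10b$ and that $\nabla^2f_0$ is $C$-Lipschitz.

We have $f_0\ge3nb^2\gamma\rho$, with equality at the unit vector $n^{-1/2}\sum_iu_i$. Hence $\|x^*\|\le1$ and $f_0^*\le nb^3/20$.

Suppose $|z_{i'}|<\gamma\rho$ for all $i'\ge i$ at a query point. Then the terms with index above $i$ vanish near that point, and the answer depends only on $u_1,\dots,u_i$.

Simulate the method by dropping the terms with index above $i$ in iteration $i$. The simulated queries of that iteration depend only on $u_1,\dots,u_{i-1}$. Spherical concentration and a union bound show that they all satisfy the condition, except with probability
$$2n^2m\,e^{-(d-n)\gamma^2/2}\le1/2.$$
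On the complementary event, the simulation agrees with the true run, and the output has $|z_n|<\gamma\rho$. Jensen's inequality gives
$$f_0(\hat x)\ge n\chi(b-3\gamma\rho)+3nb^2\gamma\rho\ge n\chi(b)=nb^3/6.$$
The error is therefore at least $n^{-7/2}/10$. Finally, take $f(x)=MR^3f_0(x/R)$ with $M=\min\{L_2/C;\ L_1/(10Rb)\}$. ∎

*Proof of Corollary 4.2.* For the upper bound, run the better of the accelerated gradient method and the method of Theorem 3.1.

For the lower bound, the hypotheses imply $d\ge Ck^3\log(2km)$ whenever $k\le Q^{2/7}$. Theorem 4.1(b) then shows that at least one iteration is needed, and that the count is at least $c\min\{(L_1R^2/\varepsilon)^{1/2};Q^{2/7}\}$. Theorem 4.1(a) gives the bound $c\min\{(L_1R^2/\varepsilon)^{1/2};d/m\}$. The larger of these two bounds is within a constant factor of the stated expression. ∎
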